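# Worst-Case Errors Caused by Map Projection for Given Weights in the Weber Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Weber point computed on a map differs from the Weber point on the sphere. We fix the demand weights, each less than half of the total, and let the demand points range over a small spherical disk of radius $r$. We determine the largest possible location error, up to constant factors independent of the number of points, the weights and $r$. The result holds for a class of smooth projections. This class includes the orthographic projection centered on the disk and, away from the equator and the poles, the equirectangular projection whose standard parallel passes through the center. The error is governed by how evenly the weights can be divided into two groups. For this equirectangular projection and $n\ge3$ equal weights, it has order $r$ when $n$ is even and order $\min\{r,\sqrt n\,r^2\}$ when $n$ is odd. For general weights, approximating it within a constant factor is NP-hard. The error can point poleward even when the standard parallel passes through the spherical Weber point.

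**Key words**

map projection; Weber model; location error; number partitioning

## 1. Introduction

Ohsawa (1995) studied the *location error*, the distance between the spherical Weber point and the Weber point computed from projected data. He remarked that a very small mapped area should make projection errors unimportant. He also found that, on equirectangular maps of northern regions, the planar solution tends to lie south of the spherical one.

Shrinking a district of course shrinks the error. What matters to a planner, however, is whether the error is small compared with the district. This leads to our question: *given the populations to be served, how large can the location error be in a district of radius $r$?*

Several lines of work are related. Milnor (1969) and Petrunin (2026) bound the distortion of distances on maps, and Goldberg and Gott (2007) measure the bending of great circles. Drezner (1985) and Hai, Long, Nam and Yen (2026) study the sensitivity of Weber solutions to their data. The closest known fact is that the Weber point of four nearly collinear points of equal weight can move arbitrarily faster than the points themselves; see Durocher and Kirkpatrick (2009). Our constructions also use nearly collinear points, but the perturbation is dictated by the map and the weights are arbitrary. We know of no earlier determination of the error as a function of the weights.

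Let the weights be $\frac12>\omega_1\ge\dots\ge\omega_n>0$, with sum one. Let $g$ be the least difference between the weights of two complementary groups. For the equirectangular projection described in the abstract and for small $r$, we prove that the worst-case error has order

$$\min\left\{r,\ \frac{r^2}{\sqrt g},\ r^2\sqrt{\frac{\omega_3}{g}}+r^{5/3}\Big(\frac{\mu}{g}\Big)^{1/3}\right\},$$

read as $r$ if $g=0$. Here $\mu=\omega_3+\dots+\omega_n$, except that $\omega_3$ is omitted when $\omega_2+\omega_3>\frac12$. The conditions $g=0$ and $\omega_2+\omega_3>\frac12$ are familiar from Kapovich and Millson (1995). They say, respectively, that the space of planar polygons with sides $\omega_j$ is singular and that it is disconnected. Such polygons enter here as the classical force polygons at the two Weber points.

Section 2 sets up the models and projections. Section 3 gives examples, Section 4 establishes the formula and its consequences, and Section 5 concludes. The technical proofs are in the Appendix.

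We identify the plane with $\mathbb C$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on the projection, but never on $n$, the weights or $r$.

## 2. WEBER MODELS AND MAP PROJECTIONS

### Planar and spherical Weber models

A Weber point minimizes the weighted sum of distances to the demand points. Distances are Euclidean on the map and great circle distances on the unit sphere. A demand point carrying at least half of the weight is optimal in both models, by the triangle inequality. We therefore assume $\omega_1<\frac12$ throughout, so that $n\ge3$.

The demand points lie in the disk of small radius $r$ about a point $o$. Every spherical Weber point lies within $2r$ of $o$, since any farther point is worse than $o$. On this larger disk each distance function is convex, and strictly convex along great circles missing its demand point; see Drezner and Wesolowsky (1978). Hence a point $p$ of this disk is a spherical Weber point, and $q$ is a planar Weber point, exactly when

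$$\sum_j\omega_ju_j=0,\qquad \sum_j\omega_jv_j=0, \tag{1}$$

respectively. Here $u_j$ is the unit tangent at $p$ toward the $j$-th demand point, and $v_j$ is the unit vector from $q$ toward its image. For a demand point at $p$ (at $q$), the vector $u_j$ (the vector $v_j$) may be any vector of length at most one.

If either model has two Weber points, its objective is constant between them. The demand points are then collinear in that model and their weights split into two equal halves.

### Projections of order one and two

Let $z=x+iy$ be the gnomonic coordinate centered at $o$. Great circles are straight in this coordinate, and the metric is Euclidean up to $O(|z|^2)$. A smooth projection $\Pi$ has *order* $k\in\{1,2\}$ at $o$ if, after a similarity of the map,

$$\Pi(z)=z+Q(z)+O(|z|^{k+2}),$$

where $Q$ is a homogeneous polynomial of degree $k+1$ in $x,y$, and

$$\operatorname{Im}\big(\bar u\,D^2Q(z_0)[u,u]\big)\ne0\quad\text{for some } z_0 \text{ and some unit vector } u. \tag{2}$$

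Condition (2) says that $Q$ bends some great circle.

Suppose that $o$ has latitude $\theta\in(0,\pi/2)$ and longitude zero, with $x$ pointing east. Latitude $\phi$ and longitude $\lambda$ satisfy

$$\tan\lambda=\frac{x}{\cos\theta-y\sin\theta},\qquad \sin\phi=\frac{\sin\theta+y\cos\theta}{\sqrt{1+|z|^2}}.$$

Thus the equirectangular projection $\Pi=\lambda\cos\theta+i(\phi-\theta)$ has $Q=(xy-ix^2/2)\tan\theta$. It has order one, and (2) holds for every $u$ other than due north or south.

The orthographic projection $z/\sqrt{1+|z|^2}$ has $Q=-|z|^2z/2$ and order two. The centered stereographic and azimuthal equidistant projections also have order two, with $\frac14$ and $\frac13$ in place of $\frac12$.

### Worst-case location error

Let $E(\omega,r)$ be the supremum of the great circle distance between $p$ and $\Pi^{-1}(q)$. It is taken over all placements of the demand points in the disk for which both Weber points are unique. Thus none of our errors comes from breaking ties.

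## 3. WORST-CASE ERRORS

### Partition gap

Define

$$g=\min_{\sigma_j=\pm1}\Big|\sum_j\sigma_j\omega_j\Big|,\qquad m=\sum_{j\ge3}\omega_j,\qquad
\mu=\begin{cases}m,&\omega_2+\omega_3\le\frac12,\\ m-\omega_3,&\omega_2+\omega_3>\frac12.\end{cases}$$

We always have $g\le\omega_3\le\frac13$. To see this, start with point 1 against all the others, and move points $3,\dots,n$ to its side one at a time. The signed difference changes from negative to positive in steps of at most $2\omega_3$.

Put

$$F(\omega,\varepsilon)=\min\left\{1,\ \frac{\varepsilon}{\sqrt g},\ \varepsilon\sqrt{\frac{\omega_3}{g}}+\Big(\frac{\mu\varepsilon^2}{g}\Big)^{1/3}\right\},$$

with $F=1$ if $g=0$. Proposition 1 below states that $E(\omega,r)\asymp rF(\omega,r^k)$ for small $r$.

### Examples

**Table 1. Order of the Worst-Case Location Error for the Projections of Section 2**

| weights | equirectangular | orthographic |
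|---|---|---|
| equal, $n$ even | $r$ | $r$ |
| equal, $n$ odd | $\min\{r,\sqrt n\,r^2\}$ | $\min\{r,\sqrt n\,r^3\}$ |
| $(\frac{1-g}2,\frac{1-g}2,g)$, $0<g\le\frac13$ | $r^2$ | $r^3$ |
| $(\frac{1-3g}2,\frac{1-3g}2,2g,g)$, $0<g\le\frac17$ | $\min\{r^2/\sqrt g,\ r^{5/3}\}$ | $\min\{r^3/\sqrt g,\ r^{7/3}\}$ |

The last two rows show that the gap alone does not determine the error. Two equal cities with one village behave differently from two equal cities with two villages.

We shall also establish three features of the error:

- **(n1)** It becomes negligible relative to the district exactly when the weights have no equal split.
- **(n2)** Estimating it is as hard as number partitioning.
- **(n3)** On the equirectangular map, large errors need not point south.

## 4. INTERPRETATIONS

### Errors in bearings

Since (1) involves only directions, a projection acts through the errors it makes in bearings.

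**Property 1.** *Let $\Pi$ have order $k$. There are constants $\kappa,K,\alpha_0>0$ such that the following hold for small $r$, with $\varepsilon=\kappa r^k$.*

*(a) At any point $p$ within $2r$ of $o$, the tangent plane can be identified isometrically with $\mathbb C$ so that true and map bearings from $p$ to points of the disk differ by $O(r^k)$.*

*(b) There are a point $p$ of the disk and a similarity of the map, of ratio $\asymp1/r$ and sending $\Pi(p)$ to $0$, with the following property. The great circle ray from $p$ in any direction $e^{i\alpha}$ has an initial arc in the disk whose image is $R_\alpha(t)e^{i(\alpha+\xi_\alpha(t))}$, $0<t\le1$. The functions $R_\alpha,\xi_\alpha$ are continuous, $t/2\le R_\alpha(t)\le2t$, $|\xi_\alpha(t)|\le K\varepsilon$, and*

$$|\xi_\alpha(t)-\varepsilon t|\le\frac{\varepsilon}{100},\qquad|\xi_{\alpha+\pi}(t)+\varepsilon t|\le\frac{\varepsilon}{100}\qquad\text{for }|\alpha|\le\alpha_0. \tag{3}$$

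*If $k=1$, we may take $p=o$ and let the real axis point in any direction $u$ satisfying (2), the constants then depending on $u$.*

The next property converts bearing errors into location errors. It applies to maps of any size.

**Property 2.** *Let $p,q$ be spherical and planar Weber points. Suppose that the true and map bearings from $p$ to the demand points differ by at most $\varepsilon>0$. Suppose also that $\Pi(p)$, $q$ and the mapped demand points lie in a set of diameter $D$. If $\delta=|\Pi(p)-q|/D>0$, then*

$$\delta\sqrt g\le4\varepsilon,\qquad \delta^2g\le C\varepsilon^2\Big(\omega_3+\frac\mu\delta\Big),$$

*where $C$ is an absolute constant.*

### Placements with large errors

For the lower bound we reverse the location problem. We choose $p$, $q$ and two systems of directions satisfying (1). We then put each demand point where its spherical ray from $p$ meets its planar ray from $q$.

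We work on the normalized map of Property 1(b) and set

$$s_0=\min\{\alpha_0,\tfrac1{20}\},\qquad \Lambda_0=4+(K+1)/\alpha_0 .$$

Given $\Delta>0$, let $s=\varepsilon/(16\Delta)$ and $q=\Delta e^{is}$.

**Property 3.** *Let $\Delta$ be smaller than a suitable constant, and let $s\le s_0$. For $\sigma=\pm1$ and angles $\alpha,\beta$, put $\tau=\sigma(\alpha-\beta)$. The image of the arc from $p$ in direction $\sigma e^{i\alpha}$ meets the open ray from $q$ in direction $\sigma e^{i\beta}$ in each of the following cases:*

*(a) $|\alpha|,|\beta|\le s/100$ and $\tau\ge-\varepsilon/8$;*

*(b) $\sigma=1$, $-3\pi/4\le\beta<0$ and $\Lambda_0\Delta|\beta|\le\tau\le|\beta|/100$.*

For $g>0$, call a division of the demand points into groups $A,B,X,Y$ *admissible* if their total weights satisfy, for some $\sigma=\pm1$,

$$w_A+w_B-w_X+\sigma w_Y=g,\qquad w_A,w_X\ge\tfrac16,\qquad g\le w_B\le w_A,\qquad w_Y\le w_X. \tag{4}$$

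The group $Y$ may be empty.

Such a division always exists. Let $I_+,I_-$ be a best partition, with $I_+$ heavier by $g$. The set $I_+$ has at least two points. Each of them weighs at least $g$, since otherwise moving it would reduce the gap. Thus any split of $I_+$ into nonempty groups $A,B$ with $w_A\ge w_B$, together with $X=I_-$, is admissible.

**Property 4.** *There is a constant $c>0$ such that the following holds for small $r$. Define*

*(a) $\Delta=c$, if $g=0$;*

*(b) $\Delta=c\min\{1,\varepsilon\sqrt{w_B/g}\}$, for an admissible division with $Y$ empty;*

*(c) $\Delta=c\min\{1,\varepsilon/\sqrt g,(w_Y\varepsilon^2/g)^{1/3}\}$, for an admissible division with $Y$ nonempty.*

*In each case, if $s\le s_0$, some placement has the unique Weber points $p$ and $q=\Delta e^{is}$. Moreover,*

*(d) for all weights, some placement has unique Weber points $p$ and $q$ with $|q|\gtrsim\varepsilon$.*

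These placements put all members of a group at one site. Sliding them slightly along their spherical ray separates them, keeps $p$ fixed and moves $q$ arbitrarily little.

**Proposition 1.** *Let $\Pi$ have order $k\in\{1,2\}$ at $o$. There are positive constants $c_0,C_0,r_0$, depending only on $\Pi$ and $o$, such that*

$$c_0\,rF(\omega,r^k)\le E(\omega,r)\le C_0\,rF(\omega,r^k)$$

*for all $0<r\le r_0$, all $n$, and all weights with $\omega_1<\frac12$.*

*Proof.* The projection is bi-Lipschitz near $o$. The planar Weber point lies in the convex hull of the mapped demand points, so both Weber points correspond to points within $2r$ of $o$. Multiplying $\varepsilon$ by a constant changes $F$ by at most a constant factor. The upper bound therefore follows from Properties 1(a) and 2 with $D\asymp r$.

For the lower bound it suffices to find a case of Property 4(a)–(c) with $\Delta\gtrsim F$. Indeed, if that case has $s>s_0$, then $\Delta\lesssim\varepsilon$ and (d) supplies the placement. Part (a) settles $g=0$, so assume $g>0$.

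*Case 1: $\omega_2+\omega_3>\frac12$.* Every partition puts two of the points $1,2,3$ together, so $g=2(\omega_2+\omega_3)-1$. Take $A=\{2\}$ and $B=\{3\}$. Use (b) with all the other points in $X$. If $n\ge4$, also use (c) with $X=\{1\}$, $Y=\{4,\dots,n\}$ and $\sigma=-1$. This is admissible because $w_Y=\mu<\frac12-\omega_1<\omega_1$. The larger value of $\Delta$ is $\gtrsim F$.

*Case 2: $\omega_2+\omega_3\le\frac12$.* Since $\mu=m\ge\omega_3$, we have $F\asymp\min\{1,\varepsilon/\sqrt g,(m\varepsilon^2/g)^{1/3}\}$. It is thus enough to find an admissible division with $w_Y\ge m/8$.

Let $\rho(S)$ be the weight of a set $S$ after its heaviest point is removed. By assigning points successively to the lighter part, we can split $S$ into two parts, each weighing at least $\rho(S)/2$. Also, $\rho(I_+)+\rho(I_-)\ge m$.

If $\rho(I_-)\ge m/2$, split $I_-$ into $X,Y$ with $w_X\ge w_Y\ge m/4$. Split $I_+$ into $A,B$ as before, and take $\sigma=-1$.

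Otherwise $\rho(I_-)<m/2<\rho(I_+)$. We claim that $I_+$ then has at least three points. If it had two, it would be $\{1,j\}$ for some $j$. The set $\{1,4,\dots,n\}$ weighs at least $\frac12$, so optimality of the partition gives $\omega_j\le m-\omega_3$. For $j\ge3$ this yields $\rho(I_+)=\omega_j\le m/2$. For $j=2$ it yields $\rho(I_-)=m-\omega_3\ge m/2$. Both are contradictions.

Let $B$ consist of the lightest point of $I_+$. Then $\rho(I_+\setminus B)\ge\rho(I_+)/2$, so $I_+\setminus B$ splits into $A,Y$ with $w_A\ge w_Y\ge m/8$. Take $X=I_-$ and $\sigma=1$. The group $A$ is the heaviest of the three parts of $I_+$, and $w_Y\le\frac13\le w_X$, so (4) holds. □

### Interpretation of (n1) and (n2)

**Proposition 2.** *Fix a projection of order $k\in\{1,2\}$, and consider weights with $\omega_1<\frac12$.*

*(a) $E(\omega,r)/r\to0$ as $r\to0$ if and only if $g>0$. If $g>0$ and $n\ge4$, then $E\asymp r^{k+1}/\sqrt g$ for $r$ below a threshold depending on $\omega$.*

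*(b) Approximating $E(\omega,r)$ within any fixed factor is NP-hard when $\omega$ and $r$ are rationals written in binary.*

*Proof.* Part (a) is read from Proposition 1, since $\mu>0$ for $n\ge4$.

For (b), take an instance of the NP-complete problem PARTITION (Karp, 1972), which asks whether positive integers with sum $W$ can be split equally. We may assume that each is less than $W/2$. Divide them by $W$ to obtain weights. If an equal split exists, then $E\ge c_0r$. Otherwise $g\ge1/W$ and $E\le C_0r^2\sqrt W$. Taking $r$ to be a sufficiently small constant multiple of $1/W$ separates the two cases by any fixed factor. □

### Interpretation of (n3)

**Proposition 3.** *Let $o$ have latitude $\theta\in(0,\pi/2)$, and use the equirectangular projection with standard parallel $\theta$. Let $u$ be a direction other than due north or south. There are $c_1,C_1,r_1>0$, depending only on $\theta$ and $u$, with the following property. If $\omega_1<\frac12$, $r\le r_1$ and $F(\omega,r)\ge C_1r$, some placement has $o$ as its unique spherical Weber point, while its unique planar Weber point is displaced by at least $c_1rF(\omega,r)$, in a map direction within $\frac1{20}$ radian of $u$.*

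*Proof.* Use Property 1(b) with $p=o$ and real axis $u$. The proof of Proposition 1 gives $\Delta\gtrsim F\ge C_1r$. Hence $s\le s_0$ when $C_1$ is large, and Property 4 gives $q=\Delta e^{is}$. □

For instance, take four equal weights and let $u$ point northeast. The planar Weber point then lies north of the spherical one by a fixed fraction of $r$, although the standard parallel passes exactly through the latter. The southward tendency in Ohsawa (1995) therefore does not hold for all data, even with this choice of parallel. His Proposition 2 concerns a southward descent direction, and a descent direction does not locate the minimizer.

## 5. CONCLUSIONS

For projections of order one or two on small disks, we have determined the worst-case location error for every list of weights, up to constant factors. Evenly divisible weights allow errors comparable to the district, however small it is. A positive gap gives the guarantee $4D\varepsilon/\sqrt g$ on any map with bearing errors at most $\varepsilon$.

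Our large errors occur for demand spread along a narrow corridor, so they do not describe typical scattered data. We have not determined the best constants. Nor does the lower bound cover the gnomonic projection, which bends no great circle.

## APPENDIX

### Proof of Property 1

Part (a) holds because $D\Pi$ is the identity up to $O(r^k)$, while gnomonic angles are correct up to $O(r^2)$.

For (b), homogeneity lets us take $|z_0|\le\frac12$ in (2), and $z_0=0$ if $k=1$. Rotating and reflecting both coordinates, we may assume that $u=1$ and $b=\operatorname{Im}\partial_x^2Q(z_0)>0$. Put $p=rz_0$ and $a=\operatorname{Im}\partial_xQ(z_0)$. Note that $a=0$ when $k=1$.

Identify the tangent plane at $p$ isometrically with $\mathbb C$, preserving orientation and the direction $1$. Fix $\ell\in(0,\frac12)$. The ray with true direction $e^{i\alpha}$ contains the arc $p+\ell rte^{i\alpha'}$, $0<t\le1$, where $|\alpha'-\alpha|\lesssim r^2|\sin\alpha|$. This arc lies in the disk. Uniformly in $\alpha$ and $t$,

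$$\frac{\Pi(p+\ell rte^{i\alpha'})-\Pi(p)}{\ell rte^{i\alpha'}}=1+r^kG(\alpha',t)+O(r^{k+1}),$$

where

$$G(\alpha,t)=e^{-i\alpha}\int_0^1DQ(z_0+\ell t\nu e^{i\alpha})[e^{i\alpha}]\,d\nu .$$

The function $G$ is uniformly continuous, and

$$\operatorname{Im}G(0,t)=a+\tfrac12b\ell t+O(\ell^2),\qquad \operatorname{Im}G(\pi,t)=a-\tfrac12b\ell t+O(\ell^2).$$

Translate $\Pi(p)$ to $0$, divide the map by $\ell r$, and rotate it by $-ar^k$. Put $\kappa=b\ell/2$. The assertions follow by choosing first $\ell$, then $\alpha_0$, and then $r$ small. □

### Proof of Property 2

All constants in this proof are absolute. Write $p$ also for $\Pi(p)$, and assume $p=0$ and $q>0$. Let $z_j$ be the mapped demand points. Put $a_j=z_j/|z_j|$, or $a_j=u_j$ if $z_j=p$. Then $u_j$ is $a_j$ rotated by at most $\varepsilon$.

*Step 1: a single demand point.* Choose $\sigma_j=\pm1$ with $\sigma_j\operatorname{Re}(a_j+v_j)\ge0$, taking $\sigma_j=1$ if $z_j=q$ and $\sigma_j=-1$ if $z_j=p$. Define

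$$h_j=\operatorname{Re}(a_j-v_j),\qquad J_j=1-\tfrac12\sigma_j\operatorname{Re}(a_j+v_j).$$

We claim that

$$|a_j-\sigma_j|^2+|v_j-\sigma_j|^2\le4J_j,\qquad h_j\ge\delta J_j,\qquad h_j\ge|a_j-v_j|\sqrt{J_j}. \tag{5}$$

The first inequality follows from $|a_j|,|v_j|\le1$. If $z_j\in\{p,q\}$, then $h_j=2J_j$ and $|a_j-v_j|\le2\sqrt{J_j}$, which gives the other two.

Otherwise, after a reflection, $a_j=e^{i(\vartheta-\zeta)}$ and $v_j=e^{i(\vartheta+\zeta)}$ with $0\le\vartheta-\zeta\le\vartheta+\zeta\le\pi$. Mollweide's formula for the triangle $pqz_j$, which remains valid when the triangle is degenerate, reads

$$\sin\zeta=\frac{|p-q|}{|z_j-p|+|z_j-q|}\sin\vartheta .$$

The fraction lies in $[\delta/2,1]$. Now (5) follows from

$$h_j=2\sin\vartheta\sin\zeta,\qquad |a_j-v_j|=2\sin\zeta,\qquad J_j=1-|\cos\vartheta|\cos\zeta\le\sin^2\vartheta .$$

For every angle $\gamma$ we also have

$$\big|\operatorname{Re}((u_j-a_j)e^{-i\gamma})\big|\le\varepsilon(2\sqrt{J_j}+|\gamma|)+\varepsilon^2/2. \tag{6}$$

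Subtracting $\sum_j\omega_j\operatorname{Re}(v_je^{-i\gamma})=0$ from $\sum_j\sigma_j\omega_j$ gives

$$g\le\sum_j\omega_j\big(1-\sigma_j\operatorname{Re}(v_je^{-i\gamma})\big). \tag{7}$$

*Step 2: the first inequality.* Put $\eta=\varepsilon/\delta\ge\varepsilon$ and $S=\sum_j\omega_jJ_j$. By (1), (5), and (6) with $\gamma=0$,

$$\delta S\le\sum_j\omega_jh_j=\sum_j\omega_j\operatorname{Re}(a_j-u_j)\le2\varepsilon\sqrt S+\varepsilon^2/2 .$$

Hence $S\le5\eta^2$. By (7), $g\le2S\le10\eta^2$, which proves the first inequality.

It remains to prove $g\lesssim\eta^2(\omega_3+\mu/\delta)$. Since $m\le\omega_3+\mu$, this is already known if $m>\frac14$. Since $g\le\omega_3$, it also holds if $\eta$ exceeds a fixed positive constant. We therefore assume that $m\le\frac14$ and that $\eta$ is small. Then $\omega_1,\omega_2>\frac14$ and $J_1,J_2\le20\eta^2$.

*Step 3: the two heavy points.* For $j=1,2$ write

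$$\sigma_ju_j=|u_j|e^{i\alpha_j},\qquad \sigma_ja_j=|u_j|e^{i\alpha_j^0},\qquad \sigma_jv_j=|v_j|e^{i\beta_j}.$$

By (5), these angles are $O(\eta)$ and the moduli are $1-O(\eta)$. Put $d_j=2-|u_j|-|v_j|$ and $b_j=(\alpha_j+\beta_j)/2$. Let $\gamma$ be the median of $0,b_1,b_2$. For every index $j$ define

$$N_j=\operatorname{Re}\big((u_j-v_j)e^{-i\gamma}\big),\qquad\text{so that }\sum_j\omega_jN_j=0 .$$

For $j=1,2$ we have $\alpha_j^0\beta_j\ge0$ and $\sigma_j(|\beta_j|-|\alpha_j^0|)\ge0$. If $z_j\notin\{p,q\}$, this holds because both rays point to the same side of the real axis and $h_j\ge0$. Otherwise it follows from the choice of $\sigma_j$. Thus $\sigma_j(\beta_j-\alpha_j^0)=t_j(\beta_j+\alpha_j^0)$ for some $t_j\in[0,1]$, and

$$|\sigma_j(\beta_j-\alpha_j)-2t_jb_j|\le2\varepsilon .$$

The number $b_j-\gamma$ is zero or has the sign of $b_j$, and $|b_j-\gamma|\le|b_1-b_2|$. Consequently

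$$\sigma_j[\cos(\alpha_j-\gamma)-\cos(\beta_j-\gamma)]=2\sin\frac{\sigma_j(\beta_j-\alpha_j)}2\,\sin(b_j-\gamma)\ge-2\varepsilon|b_1-b_2| .$$

We can have $|v_j|<1$ only if $\sigma_j=1$, and $|u_j|<1$ only if $\sigma_j=-1$. Either shortening increases $N_j$ by at least $d_j/2$. Therefore

$$N_j\ge d_j/2-2\varepsilon|b_1-b_2|\qquad(j=1,2). \tag{8}$$

Put $T=\sum_{j\ge3}\omega_jJ_j$ and $M=\sqrt{mT}+m\eta$. The imaginary part of $\sum_j\omega_jv_je^{-i\beta_1}=0$ gives

$$\omega_2|v_2|\,|\sin(\beta_2-\beta_1)|\le\sum_{j\ge3}\omega_j(2\sqrt{J_j}+|\beta_1|)\lesssim M .$$

The same argument applies to the $u_j$. Hence

$$|\beta_1-\beta_2|\lesssim M,\qquad|b_1-b_2|\lesssim M. \tag{9}$$

*Step 4: the other points.* Let $L=\{j\ge3:\sqrt{J_j}<4|\gamma|\}$, and let $w_L$ be its weight. We have

$$\operatorname{Re}\big((a_j-v_j)e^{-i\gamma}\big)\ge h_j\cos\gamma-|\gamma|\,|a_j-v_j| .$$

By (5), for $j\ge3$ the right side is at least $\delta J_j/2$ if $j\notin L$, and at least $\delta J_j/2-O(\eta^2)$ if $j\in L$. Inserting this, (6), (8) and (9) into $\sum_j\omega_jN_j=0$ yields

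$$\delta T+d_1+d_2\lesssim\eta^2w_L+\varepsilon M=\eta^2w_L+\delta\big(\eta\sqrt{mT}+m\eta^2\big).$$

Absorbing the square-root term by the arithmetic-geometric mean inequality, we get

$$T+d_1+d_2\lesssim\eta^2(m+w_L/\delta).$$

Now apply (7) with the angle $\beta_1$. The first two terms total $O(d_1+d_2+M^2)$, by (9). Each other term is $O(\omega_j(J_j+\eta^2))$. Since $M^2\lesssim T+m\eta^2$,

$$g\lesssim\eta^2(m+w_L/\delta).$$

This completes the proof whenever $w_L\le\mu$.

*Step 5: the remaining case.* If $w_L>\mu$, then $\omega_2+\omega_3>\frac12$ and $3\in L$, so $J_3\lesssim\eta^2$. Two indices $j<l$ in $\{1,2,3\}$ have the same sign. Let $x_j,x_l$ be their $u$-vectors if that sign is $1$, and their $v$-vectors otherwise. These are unit vectors, and $|x_j-x_l|\lesssim\eta$.

By (1), $|\omega_jx_j+\omega_lx_l|\le1-\omega_j-\omega_l$. Squaring gives

$$0<2(\omega_j+\omega_l)-1\le\omega_j\omega_l|x_j-x_l|^2\lesssim\omega_l\eta^2 .$$

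Since $\omega_1+\omega_2\ge\frac34$ and $\eta$ is small, we must have $l=3$. The number $2(\omega_j+\omega_3)-1$ is a positive signed sum of the weights, so it is at least $g$. Hence $g\lesssim\omega_3\eta^2$. □

### Proof of Property 3

Let $R,\xi$ belong to the ray with direction $\sigma e^{i\alpha}$. Its image is $Z(t)=\sigma R(t)e^{i(\alpha+\xi(t))}$. Put

$$\Phi(t)=\operatorname{Im}\big((Z(t)-q)e^{-i\beta}\big)=R(t)\sin(\tau+\sigma\xi(t))-\Delta\sin(s-\beta).$$

Take $\Delta<\frac14$ so small that $K\varepsilon=16K\Delta s\le s/50$. In both cases $|\tau+\sigma\xi|<1$. For $t\ge4\Delta$ it follows that

$$\sigma\operatorname{Re}\big((Z(t)-q)e^{-i\beta}\big)\ge2\Delta\cos1-\Delta>0 .$$

A zero of $\Phi$ in $[4\Delta,1]$ therefore gives the required intersection. It suffices to show that $\Phi(4\Delta)<0<\Phi(1)$.

In case (a),

$$\Phi(4\Delta)\le8\Delta s/25-\Delta\sin(0.99s)<0 .$$

By (3), $\tau+\sigma\xi(1)\ge\varepsilon/2$. Hence $\Phi(1)\ge\varepsilon/8-1.01\,\Delta s>0$.

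In case (b), $\sin(s+|\beta|)\ge(s+|\beta|)/4$, so

$$\Phi(4\Delta)\le8\Delta\big(|\beta|/100+s/50\big)-\Delta(s+|\beta|)/4<0 .$$

We have $|\alpha|\le|\beta|$ and $\varepsilon\le\Delta$. Treating $|\alpha|\le\alpha_0$ and $|\alpha|>\alpha_0$ separately gives

$$\xi(1)\ge\varepsilon/2-(K+1)\Delta|\beta|/\alpha_0 .$$

Thus $\tau+\xi(1)\ge\varepsilon/2+4\Delta|\beta|$, and

$$\Phi(1)\ge\varepsilon/8+\Delta|\beta|-\Delta(s+|\beta|)>0 .\qquad\square$$

### Proof of Property 4

*Balanced directions.* Give the groups $A,B,X,Y$ the directions $e^{i\alpha_A}$, $e^{i\alpha_B}$, $-e^{i\alpha_X}$, $\sigma e^{i\alpha_Y}$, where

$$\alpha_A=\arg(w_A+w_Be^{i\psi}),\qquad \alpha_B=\alpha_A-\psi,$$
$$\alpha_X=-\arg(w_X-\sigma w_Ye^{i\chi}),\qquad \alpha_Y=\alpha_X+\chi,$$

with $0\le\psi\le3\pi/4$ and $0\le\chi\le1$. The resultant of $A,B$ is positive real, and that of $X,Y$ is negative real. Comparing squared lengths and using (4), we see that they cancel exactly when

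$$4w_Aw_B\sin^2\frac\psi2+4\sigma w_Xw_Y\sin^2\frac\chi2=g',\qquad g'=g(2w_A+2w_B-g). \tag{10}$$

By (4), $g'\asymp g$ and $g'\le3w_Aw_B$. Both resultants have length bounded below by an absolute constant. Differentiating the arguments, and using $w_B\le w_A$ and $w_Y\le w_X$, gives

$$\Big|\frac{d\alpha_A}{d\psi}\Big|\lesssim w_B,\qquad \frac12\le-\frac{d\alpha_B}{d\psi}\lesssim1,\qquad \Big|\frac{d\alpha_X}{d\chi}\Big|\lesssim w_Y,\qquad 0\le\frac{d\alpha_Y}{d\chi}\lesssim1. \tag{11}$$

All four angles vanish at $\psi=\chi=0$. The implied constants here and in parts (a)–(c) are absolute. When $g>0$, the Weber points are automatically unique by Section 2.

*(a)* Each half of an equal partition has at least two points. Split the halves into nonempty groups $A,B$ and $X,Y$, with the heavier group first, and take $\sigma=-1$. Equation (10), with $g'=0$, has arbitrarily small solutions $\psi,\chi>0$. Use the resulting directions at both $p$ and $q$. Property 3(a), with $\tau=0$, places all four groups.

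A Weber point of collinear demand lies on the same line or great circle. The directions of $A$ and $B$ are not parallel, so the demand is collinear in neither model. Both Weber points are therefore unique.

*(b)* Put $\chi=0$ and solve (10). Then $\psi\le2\pi/3$ and $\psi\asymp\sqrt{g/w_B}\le16cs$. For small $c$, all angles are at most $s/100$ in absolute value. Again use the same directions at $p$ and $q$, and apply Property 3(a).

*(c)* Here the two force polygons differ. Parametrize solutions of (10) by

$$4w_Xw_Y\sin^2\frac\chi2=g'\nu,\qquad 4w_Aw_B\sin^2\frac\psi2=g'(1-\sigma\nu).$$

Use $\nu_0=w_Y/20+2\Lambda\Delta$ for the angles $\alpha$ at $p$, and $\nu_1=\nu_0-\sigma\Lambda\Delta$ for the angles $\beta$ at $q$. We choose the constant $\Lambda\ge1$ large, and then $c$ so that $\Lambda c$ is small. Between $\nu_0$ and $\nu_1$,

$$w_Y/20\le\nu\le\min\{\tfrac1{10},\ w_Y+3\Lambda\Delta\}.$$

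In particular $\sin^2(\psi/2)\le0.825$, so $\psi<3\pi/4$. The definition of $\Delta$ gives $g\lesssim c^2s^2$ and $g\Delta/w_Y\lesssim c^3s^2$. Hence $\chi$ is well defined, and throughout this interval

$$\chi\lesssim cs,\qquad\Big|\frac{d\chi}{d\nu}\Big|\lesssim\frac{\sqrt g}{w_Y},\qquad\psi\asymp\sqrt{\frac g{w_B}},\qquad-\sigma\frac{d\psi}{d\nu}=\frac{\tan(\psi/2)}{1-\sigma\nu}\asymp\psi. \tag{12}$$

By (11) and (12), the angles of $A,X,Y$ at both Weber points are $O(\sqrt g+cs)=O(cs)$. The corresponding values of $\tau$ in Property 3 satisfy

$$|\tau_A|,\ |\tau_X|\lesssim\Lambda\Delta\sqrt g\le\Lambda c\,\varepsilon,\qquad\tau_Y\ge0 .$$

The last inequality holds because $\alpha_Y$ increases with $\nu$ and $\sigma(\nu_0-\nu_1)>0$. For small $c$, Property 3(a) places these three groups.

For $B$, (11) and (12) give $-3\pi/4\le\beta_B<0$ and $\tau_B\asymp\Lambda\Delta|\beta_B|$. Our order of choosing $\Lambda$ and $c$ ensures that

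$$\Lambda_0\Delta|\beta_B|\le\tau_B\le|\beta_B|/100 .$$

Property 3(b) places $B$, and both equations (1) hold.

*(d)* If $g=0$, part (a) applies for small $r$. Otherwise take an admissible division with $Y$ empty. If $s\le s_0$ in part (b), then $|q|=\Delta\ge c\varepsilon$, because $w_B\ge g$. If $s>s_0$, then for small $r$ we have $g/w_B\gtrsim1$. The solution of (10) then satisfies $1\lesssim\psi\le2\pi/3$.

In this last case, rotate the three balanced directions at $p$ so that $A$ has direction $1$. Put $B$ and $X$ at $t=1$ on their rays, and put $A$ at $t=\frac12$ or $t=1$. In either placement $p$ is the spherical Weber point. On the map, $A$ and $B$ subtend at $0$ the angle

$$\psi+\xi_0(t)-\xi_{-\psi}(1).$$

By (3), for one of the two choices of $t$ this differs from $\psi$ by at least $\varepsilon/5$. Let $q$ be the planar Weber point of that placement.

If $|q|\ge\frac18$, there is nothing to prove. Otherwise $q$ is not a demand point, since all three sites are at distance at least $\frac14$ from $0$. Equation (1) then forces $A$ and $B$ to subtend exactly $\psi$ at $q$. Moving from $0$ to $q$ changes the subtended angle by $O(|q|)$. Hence $|q|\gtrsim\varepsilon$. □
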